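# Spreading Exploration over a Network: The Link Loads of Path Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A router with end-to-end feedback can learn all path delays by probing a basis of paths. We determine exactly which link loads such a basis can produce in a directed acyclic network. Our main result is a min-max theorem for the largest rank of a path decomposition of an integral flow, together with an algorithm that attains it. As a consequence, a basis whose congestion exceeds the minimum by at most one can be found in polynomial time. We show that attaining the minimum is NP-hard. Finally, any basis, however badly conditioned, can be replaced by a list of probes with at most four times its load on every link, in which all paths have coefficients of magnitude at most two.

## 1 Introduction

We consider routing over a directed acyclic network with unknown link delays, where the Decision Maker (DM) observes only the total delay of each packet. There may be exponentially many paths, but their delays are linear combinations of the delays of a few basis paths. Zhu and Modiano [1] build their Top-Two Comparison (TTC) algorithm on this fact. It sends one packet along each basis path in every epoch, until the best path is identified. Following Awerbuch and Kleinberg [2], they judge a basis by the largest coefficient $S$ needed to express a path in it.

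The number $S$ does not describe where the packets go. Suppose that $k\ge2$ parallel links join the source to a relay, and $k$ more join the relay to the destination. Paths are then the edges of the complete bipartite graph $K_{k,k}$, and bases are its spanning trees. Every basis has $S=1$. However, a double star puts $k$ packets on one link in each epoch, whereas a Hamiltonian path puts at most two on any link.

We call the number of basis paths through a link its *load*. This is both the probing traffic on the link and the number of routes installed on it. The loads also determine the regret of an epoch. We therefore ask:

*Which link loads can an exploration basis have, how evenly can they be spread, and must accuracy be sacrificed to spread them?*

To our knowledge, this question has not been studied. Our contributions are the following.

- We give a min-max formula and an algorithm for splitting an integral flow into paths of maximum rank. In particular, a cut condition characterizes the loads of bases.
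- Given link capacities and costs, we find a basis that exceeds each capacity by at most one and costs no more than any basis within the capacities. General matroid rounding [3] gives an excess of $l_0-1$, where $l_0$ is the maximum path length. An excess of zero is impossible in polynomial time unless P = NP.
- We show that four times the load of any basis suffices for accurate estimation. TTC thus keeps its instance-dependent regret bound, with no factor of $S$, at a constant multiple of the minimum congestion.

Section 2 sets up the problem, and Section 3 counts bases by load. Section 4 contains the main theorem. Sections 5 and 6 treat capacities and accuracy. Section 7 discusses earlier work, and Section 8 concludes. Proofs are collected in Appendix A.

## 2 Problem Formulation

### 2.1 Notation

Let $G=(V,E)$ be a directed acyclic network with $d$ links, source $s$ and destination $t$. Parallel links are allowed, and every link lies on an $s$–$t$ path. The nodes in $I=V\setminus\{s,t\}$ are *internal*. For $v\in I$, put
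$$\alpha_v=\operatorname{out}(v)-1,\qquad \beta_v=\operatorname{in}(v)-1,$$
where $\operatorname{out}$ and $\operatorname{in}$ denote degrees. For $U\subseteq I$, let $\delta^-(U)$ be the set of links entering $U$ from outside. A vector evaluated on a set is the sum of its entries there, as in $\alpha(U)$. We identify paths with their incidence vectors, write $\mathbf 1$ for the all-ones vector on $E$, and take ranks over $\mathbb R$.

### 2.2 Model

Let $\mathcal A$ be the set of $s$–$t$ paths, $K=|\mathcal A|$, and $l_0$ the largest number of links on a path. A *flow* is a real vector on $E$ conserved at every internal node. Its *value* is its total on the links leaving $s$. Set
$$d_0=d-|V|+2=\operatorname{out}(s)+\alpha(I)=\operatorname{in}(t)+\beta(I). \tag{1}$$

Choose one *default* outgoing link at each internal node, and call the other $d_0$ links *free*. Applying conservation in topological order shows that any values on the free links extend to exactly one flow. The free links are therefore coordinates on the space of flows.

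The paths span this space. Indeed, adding a large multiple of $\sum_{a\in\mathcal A}a$ makes any flow nonnegative, and a nonnegative flow is a combination of paths. A *basis* is thus a set of $d_0$ linearly independent paths. We compute its determinant in the free coordinates.

The *load* of a list of paths is their sum, and its *congestion* is the largest entry of the load. Let $\kappa(G)$ be the minimum congestion of a basis. Every list that determines all path delays contains a basis, so its congestion is at least $\kappa(G)$. A *decomposition* of an integral flow $x\ge0$ is a list of paths, with repetitions allowed, whose load is $x$.

Two further kinds of nonnegative vectors on $E$ will be needed.

- A *forward flow* $g$ has net inflow $\alpha_v$ at each $v\in I$, and vanishes on the links entering $t$.
- A *backward flow* $h$ has net outflow $\beta_v$ at each $v\in I$, and vanishes on the links leaving $s$.

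The learning model is that of [1]. In each of $T$ rounds, the DM picks a path $a$ and observes $\langle a,\mu\rangle$ plus centered, conditionally $R$-sub-Gaussian noise. The optimal path $a_*$ is unique. The *gap* of $a$ is $\langle a-a_*,\mu\rangle$, and $\Delta_{\min},\Delta_{\max}$ are the smallest and largest positive gaps. Regret is the sum of the gaps of the chosen paths. One pass through a basis with load $x$ has regret
$$\Delta(x)=\langle x,\mu\rangle-d_0\langle a_*,\mu\rangle\le d_0\Delta_{\max}.$$

### 2.3 Design Challenges and Solution Strategies

A basis within given capacities is a base of a matroid with exponentially many elements, subject to $d$ side constraints. Each element takes part in up to $l_0$ constraints, which is why rounding path variables loses so much. We instead choose the load first, using network flows, and split it into paths afterwards. The difficulty is then to make those paths independent.

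## 3 Counting Bases by Load: A Warm-Up

Give each link a variable $y_e$, and write $y^x=\prod_e y_e^{x_e}$. Let $F_v$ be the sum of $y^p$ over the $s$–$v$ paths $p$, and let $F'_v$ be the same sum over the $v$–$t$ paths.

**Theorem 1.** *For every network,*
$$\sum_{\text{bases }\mathcal B}\det(\mathcal B)^2\,y^{\operatorname{load}(\mathcal B)}=\prod_{e\in E}y_e\prod_{v\in I}F_v^{\alpha_v}\,(F'_v)^{\beta_v}.$$

*Proof.* We block-diagonalize the weighted Gram matrix of the paths; see Appendix A.1. ∎

For the relay network of Section 1, this is the classical enumeration of the spanning trees of $K_{k,k}$ by degrees (cf. [4]). In general, neither side has cancellations. Hence the loads of bases are exactly the vectors obtained by adding to $\mathbf 1$, for each $v\in I$, any $\alpha_v$ paths from $s$ to $v$ and any $\beta_v$ paths from $v$ to $t$. This argument does not produce the basis. The next section gives an independent, constructive proof of a more general statement.

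## 4 Sweep-and-Swap Algorithm: Decompositions of Maximum Rank

Fix an integral flow $x$. After deleting unused links and nodes, we may assume $x\ge\mathbf 1$. For $U\subseteq I$, define
$$f(U)=\sum_{e\in\delta^-(U)}(x_e-1)-\alpha(U).$$

### 4.1 Design Intuitions

We grow all paths together from the source, and call the partial paths *tokens*. Branching at $v$ opens $\alpha_v$ new dimensions. To fill them, we bring tokens to $v$ that have not yet been counted toward the rank. Each link must carry at least one counted token, which leaves room for $x_e-1$ reserves. Delivering the reserves is a maximum flow problem.

It remains to choose which token takes which outgoing link. Pairwise swaps suffice for this.

**Lemma 2.** *Let $W\subseteq\mathbb R^n$ be a subspace of vectors whose entries sum to zero. Let $n_1,\dots,n_k$ be positive integers with sum $n$. The coordinates can be partitioned into blocks of these sizes so that the block-sum map $W\to\mathbb R^k$ has rank $\min\{\dim W,k-1\}$. Whenever a partition has smaller rank, swapping some two coordinates between blocks increases its rank.*

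*Proof.* A swap is a rank-one update; see Appendix A.2. ∎

### 4.2 Design Details

**Algorithm 1 (Sweep-and-Swap).**

1. Delete $t$, give each remaining link capacity $x_e-1$, and join each $v\in I$ to a new sink with capacity $\alpha_v$. Compute an integral maximum flow from $s$. Let $\gamma_v$ be the amount sent from $v$ to the sink. Let $g_e$ be the amount on link $e$, with $g_e=0$ on links entering $t$.
2. On each link $e$ of $G$ leaving $s$, place $x_e-g_e$ *active* tokens and $g_e$ *reserve* tokens.
3. For each $v\in I$ in topological order:
   - Activate any $\gamma_v$ of the reserve tokens ending at $v$.
   - Extend the tokens ending at $v$, sending $x_e-g_e$ active tokens and $g_e$ reserve tokens along each outgoing link $e$.
   - While exchanging the new links of two active tokens increases the rank of the family of all active tokens, make that exchange.
4. Return the tokens.

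### 4.3 Rank Analysis

**Theorem 3.** *The maximum rank of a decomposition of an integral flow $x\ge\mathbf 1$ equals*
$$d_0+\min_{U\subseteq I}f(U).$$
*Algorithm 1 attains this rank in time polynomial in $d$ and the value of $x$.*

*Proof.* We show that every activated token raises the rank, and that a minimum cut certifies optimality; see Appendix A.3. ∎

**Corollary 4.** *For $x\in\mathbb Z^E$, the following are equivalent.*

1. *$x$ is the load of a basis.*
2. *$x\ge\mathbf 1$ is a flow of value $d_0$, and $x(\delta^-(U))\ge|\delta^-(U)|+\alpha(U)$ for all $U\subseteq I$.*
3. *$x=\mathbf 1+g+h$ for an integral forward flow $g$ and an integral backward flow $h$.*

*Given such an $x$, the basis and the pair $g,h$ can be found in polynomial time.*

*Proof.* See Appendix A.4. ∎

Theorem 3 also applies to traffic that the network must carry anyway. If $f(U)\ge0$ for all $U$, that traffic can be split into routes that determine every path delay, without changing any link load.

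## 5 Networks with Link Capacities

### 5.1 Within One of the Optimum

For a known rational vector $w$ of link costs, the cost of a basis with load $x$ is $\langle x,w\rangle$.

**Theorem 5.** *Given integral capacities $c$ and costs $w$, a polynomial-time algorithm either correctly reports that no basis has load at most $c$, or returns a basis with load at most $c+\mathbf 1$. The returned basis costs no more than any basis with load at most $c$. In particular, a basis with congestion at most $\kappa(G)+1$ can be found in polynomial time.*

*Proof.* We round the two flows of Corollary 4 separately; see Appendix A.5. ∎

Capacities on internal nodes are covered as well, by splitting each such node into two nodes joined by a link.

### 5.2 The Extra Unit Is Necessary

**Theorem 6.** *Deciding whether $\kappa(G)\le3$ is NP-complete.*

*Proof.* The forward and backward flows can simulate two arbitrary commodities; see Appendix A.6. ∎

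### 5.3 Grid Networks

The experiments of [1] use a $p\times p$ grid with links pointing right and down. Join the source to its left column and its right column to the destination, so that $d_0=p^2$. For $p\ge2$, we have $\kappa(G)=p+1$.

For the lower bound, let $U$ be the top row. It has one entering link and $\alpha(U)=p$. For the upper bound, route $g$ and $h$ along the rows. The link following the first $j$ nodes of a row then has $g_e\le p-j$ and $h_e\le j$, so its load is at most $p+1$. Every vertical link has load one.

## 6 Accurate Estimation at Low Load

### 6.1 Stabilizing a Basis

Algorithm 1 does not control $S$. The next theorem repairs this for every basis, including the greedy basis of [1]. Let $D\ge2$ bound all in-degrees and out-degrees, and put
$$\ell=\min\{2d_0,\ 2l_0\lceil\log_2D\rceil\}.$$

**Theorem 7.** *Let $x$ be the load of a basis. In polynomial time one can construct a list $\mathcal Q$ of at most $4d_0$ paths, with load at most $4x$, such that every $a\in\mathcal A$ can be written as $a=\mathcal Q\nu_a$ with*
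$$\|\nu_a\|_\infty\le2,\qquad\|\nu_a\|_1\le2\ell,\qquad\|\nu_a\|_2^2\le3\ell.$$
*One can also find in polynomial time a basis with load at most $4x$ and $S\le4\ell$.*

*Proof.* Each node receives a reference path, and each link is probed between the references at its ends; see Appendix A.7. ∎

**Remark 8.** Bounded coefficients require some extra load, and the order of the bound on $\|\nu_a\|_2^2$ cannot be improved in general. Appendix A.8 gives a network with $\ell=2L$ and a basis load $x$ with two properties. A spanning list with load at most $x$ must have a coefficient of magnitude $L-1$. A spanning list with load at most $4x$ must have $\|\nu_a\|_2^2\ge L/16$ for some path $a$.

### 6.2 Regret Analysis

Run TTC with $\mathcal Q$ in place of the basis. After $n$ epochs, let $\bar Y$ be the vector of average observed delays of the entries of $\mathcal Q$. Estimate the delay of $a$ by $\langle\nu_a,\bar Y\rangle$. Commit to the estimated best path once it leads the second best by more than $2\rho_n$, where
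$$\rho_n=R\sqrt{6\ell\ln(2KT^2)/n}.$$

**Corollary 9.** *This algorithm takes polynomial time per epoch, and each epoch has load at most $4x$. Its expected regret is at most*
$$4\Delta(x)\left(\frac{96\,\ell R^2\ln(2KT^2)}{\Delta_{\min}^2}+1\right)+\Delta_{\max}.$$

*Proof.* The argument follows the analysis of TTC in [1]; see Appendix A.9. ∎

A path is determined by its free coordinates, so $K\le2^{d_0}$. For constant $R$, the leading term is therefore $O\big((d_0^2\ln T+d_0^3)\Delta_{\max}/\Delta_{\min}^2\big)$. This is the instance-dependent bound of [1] for general networks without its factor $S^2$. Taking $x$ from Theorem 5 achieves it with congestion at most $4\kappa(G)+4$.

## 7 Related Works

Barycentric spanners were introduced in [2] and used for stochastic routing in [1, 5]. These constructions control coefficients but not loads. Maiti et al. [6] and Ito et al. [7] obtain sharper regret guarantees by sampling from flows, without confining exploration to a short fixed list of routes. We do not improve on their regret rates. The telescoping of link terms against node terms in Theorem 7 is the identity behind their loss estimators. What we add is a choice of reference paths that bounds the load.

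In network tomography, Chen, Bindel and Katz [8] monitor a basis of a given set of overlay paths. Jaggard et al. [9] study trade-offs and hardness among the goals of probing algorithms. Work on flow decomposition mostly seeks few weighted paths, which is NP-hard [10]. Theorem 3 shows that maximizing rank is tractable. The factorization in Theorem 1 is of the kind known for the Fisher information of Markov chains [11].

Congestion has been studied extensively for cycle bases of undirected graphs. Mac Lane [12] showed that congestion at most two characterizes planarity. Freedman and Hastings [13] achieve $O(\log^2|V|)$ in every graph, and Geniet and Giocanti [14] prove constant bounds for graphs excluding a minor. These results concern undirected cycles over $\mathbb F_2$, which cannot serve as directed end-to-end probes.

The closest algorithmic results concern matroid bases with side constraints. Applied to the matroid of paths, iterated rounding [3] exceeds capacities by at most $l_0-1$, and swap rounding [15] loses a factor $O(\log d/\log\log d)$. Theorem 5 gives path bases the guarantee that Singh and Lau [16] proved for bounded-degree spanning trees, by a different method.

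## 8 Conclusion

The loads of exploration bases are exactly the vectors $\mathbf 1+g+h$ with $g$ an integral forward flow and $h$ an integral backward flow. This description gives congestion within one of the minimum, which is best possible unless P = NP. It also gives accurate estimation at four times the load. We leave open whether every load of a basis is realized, with no slack, by a basis whose $S$ is polynomial in $d$.

## A Proofs

### A.1 Proof of Theorem 1

It suffices to treat positive $y$. By the Cauchy–Binet formula, the left side is the determinant of $\sum_a y^a aa^\top$ in the free coordinates.

Put $F'_t=1$. Draw a path with probability proportional to $y^a$. Given its prefix up to an internal node $v$, it continues along $e=(v,v')$ with probability $\pi_e=y_eF'_{v'}/F'_v$.

Let $a(v)$ be the inflow of $a$ at $v$. For each free link $e$ leaving $v\in I$, replace the coordinate $a_e$ by $z_e=a_e-\pi_e a(v)$. For links leaving $s$, keep $z_e=a_e$. Since $a(v)$ is a linear function of the free coordinates at earlier nodes, this change is triangular with unit diagonal.

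For $e$ leaving $v\in I$, the variable $z_e$ vanishes unless the path visits $v$. It has mean zero given the prefix up to $v$, and this prefix fixes the coordinates at all earlier nodes. Hence $\sum_a y^a zz^\top$ is block diagonal, with one block per node.

The block at $s$ is diagonal with entries $y_eF'_{\operatorname{head}(e)}$. The block at $v\in I$ is $F_vF'_v(\operatorname{diag}\pi-\pi\pi^\top)$, indexed by the $\alpha_v$ free links leaving $v$. By the matrix determinant lemma, its determinant is
$$(F_vF'_v)^{\alpha_v}\prod_{e\text{ leaving }v}\pi_e,$$
where the product includes the default link. Multiplying the block determinants gives each $y_e$ exponent one and each $F_v$ exponent $\alpha_v$. The exponent of $F'_v$ is $\alpha_v-\operatorname{out}(v)+\operatorname{in}(v)=\beta_v$. ∎

### A.2 Proof of Lemma 2

Let $b(i)$ be the block containing coordinate $i$, and let $M:W\to\mathbb R^k$ be the block-sum map. Its image consists of vectors with sum zero, so its rank is at most $\min\{\dim W,k-1\}$.

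Suppose the rank is smaller. Then there is a nonzero $\xi\in\ker M$. Also $(\operatorname{im}M)^\perp$ has dimension at least two, so it contains a nonconstant vector $\varphi$.

The function $i\mapsto\xi_i$ is nonconstant because it is nonzero and has sum zero. The function $i\mapsto\varphi_{b(i)}$ is nonconstant because no block is empty. Some pair $i,j$ is separated by both functions. To see this, take a pair separated by the first. If the second agrees on this pair, take a third index where the second has a different value. The first function separates this index from at least one member of the pair.

Swap such a pair $i,j$. Let $u$ be the unit vector of block $b(j)$ minus that of block $b(i)$. The new map is
$$M'\omega=M\omega+(\omega_i-\omega_j)u.$$
Since $\langle\varphi,u\rangle\ne0$, we have $u\notin\operatorname{im}M$. Therefore $\ker M'=\{\omega\in\ker M:\omega_i=\omega_j\}$. This subspace of $\ker M$ excludes $\xi$, so the rank increases. ∎

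### A.3 Proof of Theorem 3

**Upper bound.** Let $U$ be a minimizer of $f$ of largest cardinality. If all links leaving some $v\in I\setminus U$ entered $U$, then
$$f(U\cup\{v\})-f(U)\le\sum_{e\text{ entering }v}(x_e-1)-\sum_{e\text{ leaving }v}(x_e-1)-\alpha_v=1-\operatorname{in}(v)\le0.$$
This contradicts the choice of $U$. We may therefore choose the default links so that none lies in $\delta^-(U)$.

A path avoiding $U$ vanishes on the $\alpha(U)$ free links with tail in $U$. It also vanishes on the links of $\delta^-(U)$, which are free and have tails outside $U$. Such paths span at most $d_0-\alpha(U)-|\delta^-(U)|$ dimensions. At most $x(\delta^-(U))$ paths of a decomposition meet $U$. Its rank is thus at most $d_0+f(U)$.

**Lower bound.** In Step 1, the cut whose sink side is $U$ together with the sink has capacity $\alpha(I)+f(U)$. By the max-flow min-cut theorem and (1),
$$\operatorname{out}(s)+\gamma(I)=d_0+\min_U f(U). \tag{2}$$

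The token counts in Step 3 are consistent, because $x$ is conserved at $v$ and $g$ has net inflow $\gamma_v$ there. Every link receives $x_e-g_e\ge1$ active tokens. In particular, the active tokens have rank $\operatorname{out}(s)$ after Step 2. By (2), it suffices to show that processing $v$ raises their rank by at least $\gamma_v$.

Let $r$ be their rank before $v$ is processed. Let $J$ be the family of all active tokens after activation but before extension. Let $Z\subseteq\mathbb R^J$ be its space of linear dependencies, and let $W$ be the projection of $Z$ onto the tokens ending at $v$.

Inflow at $v$ is a linear functional that equals one on tokens ending at $v$ and zero on all other tokens. Hence every vector in $W$ has sum zero.

No token has yet used a link leaving $v$. The dependencies after extension are therefore the members of $Z$ whose entries sum to zero over the tokens sent along each such link. By Lemma 2, the swaps end with rank
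$$r'=\operatorname{rank}J+\min\{\dim W,\alpha_v\}.$$

If $\dim W\ge\alpha_v$, then $r'\ge r+\alpha_v\ge r+\gamma_v$.

Otherwise, note that a dependency vanishing on the tokens at $v$ involves only previously active tokens. There are $|J|-\gamma_v$ of those, and their rank is $r$. Thus $\dim Z-\dim W\le|J|-\gamma_v-r$, and
$$r'=|J|-\dim Z+\dim W\ge r+\gamma_v.$$

**Running time.** There are at most $\alpha_v$ swaps at $v$. Each is found by trying all pairs of tokens and computing the rank of a 0/1 matrix. ∎

### A.4 Proof of Corollary 4

A basis has $d_0$ paths and uses every link. The equivalence of conditions 1 and 2, and the construction of the basis, therefore follow from Theorem 3.

Under condition 2, equation (2) gives $\gamma=\alpha$. Hence Step 1 finds an integral forward flow $g\le x-\mathbf 1$. The vector $h=x-\mathbf 1-g\ge0$ has net outflow $\operatorname{in}(v)-\operatorname{out}(v)+\alpha_v=\beta_v$ at each $v\in I$. Its total on the links leaving $s$ is $d_0-\operatorname{out}(s)-\alpha(I)=0$. This proves condition 3.

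Conversely, the same computations show that $\mathbf 1+g+h$ is a flow of value $d_0$. The cut inequalities follow from $g(\delta^-(U))\ge\alpha(U)$. ∎

### A.5 Proof of Theorem 5

Minimize $\langle\mathbf 1+g+h,w\rangle$ over real forward flows $g$ and backward flows $h$ with $\mathbf 1+g+h\le c$. This linear program has polynomial size. By Corollary 4, every basis with load at most $c$ gives a feasible point of the same cost. If the program is infeasible, we report that there is no such basis.

Otherwise let $(g^*,h^*)$ be optimal. By integrality of minimum-cost flows, we can find an integral forward flow $g\le\lceil g^*\rceil$ with $\langle g,w\rangle\le\langle g^*,w\rangle$. We round $h^*$ to $h$ in the same way. For each link,
$$1+g_e+h_e<3+g^*_e+h^*_e\le c_e+2.$$
The left side is an integer, so it is at most $c_e+1$. Corollary 4 now constructs a basis with load $\mathbf 1+g+h$.

For the last claim, take $c=k\mathbf 1$ with the least $k\in\{1,\dots,d_0\}$ for which the program is feasible. Then $k\le\kappa(G)$. ∎

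### A.6 Proof of Theorem 6

A basis is a certificate, so the problem is in NP. We reduce from the following problem. Given an acyclic digraph $H$, terminal pairs $(s_1,t_1),(s_2,t_2)$ and integers $N_1,N_2\le|E(H)|$, decide whether there are $N_i$ paths from $s_i$ to $t_i$ for $i=1,2$, all pairwise arc-disjoint. This is NP-complete by Even, Itai and Shamir [17], whose construction is acyclic.

**Passing to capacity two.** Form $H'$ by replacing each arc $e=(u,v)$ with a path $u\to e'\to e''\to v$. Prescribe net inflows $b_1$ for a first commodity: $N_1$ at $t_1$, $-N_1$ at $s_1$, $-1$ at each $e'$, and $1$ at each $e''$. Prescribe net outflows $b_2$ for a second: $N_2$ at $s_2$ and $-N_2$ at $t_2$. All other values are zero, so both $b_1$ and $b_2$ have sum zero.

On each subdivided arc, each commodity has equal values on the two outer parts. The middle part carries one additional unit of the first commodity. Hence the instance is solvable if and only if

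$(*)$ there are integral $g,h\ge0$ on $H'$ with net inflows $b_1$ and net outflows $b_2$, respectively, and $g+h\le2\cdot\mathbf 1$.

**Building the network.** Add nodes $s$ and $t$. For $j\in\{0,1,2\}$, define two gadgets at a node $v$ of $H'$.

- An *entry of type $j$* is a new node $z$ with links $s\to z$ and $z\to v$, and $2-j$ links $z\to t$. It has $\alpha_z=2-j$ and $\beta_z=0$.
- An *exit of type $j$* is a new node $z'$ with links $v\to z'$ and $z'\to t$, and $2-j$ links $s\to z'$. It has $\alpha_{z'}=0$ and $\beta_{z'}=2-j$.

Let $k$ be the maximum degree of $H'$ plus $\max_{i,v}|b_i(v)|+1$. Attach $k$ entries and $k$ exits to every node $v$ of $H'$. Then $\alpha_v=\operatorname{out}_{H'}(v)+k-1$ and $\beta_v=\operatorname{in}_{H'}(v)+k-1$. Both $\alpha_v-b_1(v)$ and $\beta_v-b_2(v)$ lie in $[0,2k]$. Choose the entry types at $v$ to sum to the former, and the exit types to sum to the latter.

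The resulting network $G$ is acyclic and has polynomial size, and every link lies on an $s$–$t$ path.

**Correctness.** By Corollary 4, $\kappa(G)\le3$ if and only if there are integral forward and backward flows with $g+h\le2\cdot\mathbf 1$.

A forward flow vanishes on all links incident to an exit, so it leaves $s$ only through entries. Since $b_1$ has sum zero, $\alpha(I)$ is exactly twice the number of entries. Thus every link from $s$ to an entry carries two units, and an entry of type $j$ passes $j$ units to its node $v$. The restriction of $g$ to $H'$ therefore has net inflow $b_1(v)$ at $v$. Symmetrically, the restriction of $h$ has net outflow $b_2(v)$. This gives $(*)$.

Conversely, a solution of $(*)$ extends to $G$ by these forced values. The bound $g+h\le2\cdot\mathbf 1$ persists, since only $g$ uses entries and only $h$ uses exits. ∎

### A.7 Proof of Theorem 7

**Reducing the degrees.** Suppress each internal node with one incoming and one outgoing link. Replace every other internal node $v$ by a balanced binary tree of $\beta_v$ *joins*, followed by a balanced binary tree of $\alpha_v$ *forks*. A join has in-degree two and out-degree one, and a fork has in-degree one and out-degree two.

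The flows of the new network $G'$ correspond linearly to those of $G$, with paths corresponding to paths. Every link of $G$ has a counterpart in $G'$ with the same load. We may thus work in $G'$, and we keep the name $x$ for the load there.

By (1), $G'$ has at most $2d_0-2$ internal nodes, and hence at most $3d_0-2$ links. A path of $G'$ meets at most $2(l_0-1)\lceil\log_2D\rceil$ internal nodes. It therefore has at most $\ell$ links.

**Reference paths.** Write $x=\mathbf 1+g+h$ in $G'$, using Corollary 4. Decompose $g$ into one path $P_u$ from $s$ to each fork $u$. Decompose $h$ into one path $P'_v$ from each join $v$ to $t$. Put $P_s=P'_t=0$.

At each internal node, pair one incoming link with one outgoing link. Following the pairs partitions the links into directed *chains*. One chain starts at each fork, and the others start at $s$. One chain ends at each join, and the others end at $t$. By (1), there are $d_0$ chains.

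For a chain $C$ from $u$ to $v$, define the path
$$r_C=P_u+C+P'_v.$$
Then $\sum_Cr_C=x$. For an internal node $v$, let $C(v)$ be the unique chain that starts or ends at $v$. Split $r_{C(v)}$ at $v$ into a prefix $p_v$ and a suffix $q_v$. Put $p_s=q_t=0$.

The list $\mathcal Q$ consists of all the paths $r_C$, together with one path
$$b_e=p_u+e+q_v$$
for each link $e=(u,v)$. It has at most $4d_0$ entries.

**Coefficients.** For every path $a$, the prefixes and suffixes cancel to give
$$a=\sum_{e\in a}b_e-\sum_{v\text{ internal on }a}r_{C(v)}. \tag{3}$$
Each $b_e$ occurs at most once. Each $r_C$ occurs at most twice, because a chain has two ends. Hence $\|\nu_a\|_\infty\le2$, $\|\nu_a\|_1\le2\ell-1$, and $\|\nu_a\|_2^2\le\ell+2(\ell-1)$.

**Load.** We have
$$\sum_eb_e=\mathbf 1+\sum_{v\text{ internal}}\big(\operatorname{out}(v)\,p_v+\operatorname{in}(v)\,q_v\big).$$
Group the terms by chains. A chain $C$ from $u$ to $v$ receives:

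- $C$ from the term $\mathbf 1$;
- $2P_u+C+P'_v$ from $u$, if $u$ is a fork;
- $P_u+C+2P'_v$ from $v$, if $v$ is a join.

These sum to at most $3r_C$. Thus $\sum_eb_e\le3x$, and $\mathcal Q$ has load at most $4x$.

**Extracting a basis.** Given a finite spanning set in $\mathbb R^{d_0}$, the algorithm of [2] finds in polynomial time a basis within it in which every member has coefficients in $[-2,2]$. Apply it to $\mathcal Q$ in the free coordinates. The resulting basis has load at most $4x$, and every path has coefficients of magnitude at most $2\|\nu_a\|_1\le4\ell$. ∎

### A.8 Proof of Remark 8

Put $L\ge2$ pairs of parallel links in series, each with an upper and a lower link. The all-upper path and the $L$ paths with exactly one lower link form a basis. Its load $x$ is one on each lower link.

A spanning list with load at most $x$ has $L+1$ paths and uses each lower link once. None of its paths contains two lower links, since those two coordinates would then agree on the whole span. The list is therefore the basis above. In it, the all-lower path has coefficient $1-L$ on the all-upper path.

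Now let $\mathcal Q$ be a spanning list with load at most $4x$. Minimum-norm coefficients depend linearly on the vector represented. Let $\theta_i$ be these coefficients for the lower link minus the upper link of pair $i$. The entries of $\theta_i$ on the at most four paths through that lower link sum to one, so $\|\theta_i\|_2^2\ge1/4$.

A uniformly random path has minimum-norm coefficients $\theta_0+\frac12\sum_i\varepsilon_i\theta_i$, with $\theta_0$ fixed and independent uniform signs $\varepsilon_i$. Their expected squared norm is at least $\frac14\sum_i\|\theta_i\|_2^2\ge L/16$. ∎

### A.9 Proof of Corollary 9

Give link $e=(u,v)$ of $G'$ the weight $\bar Y(b_e)-\bar Y(r_{C(v)})$, omitting the second term when $v=t$. By (3), estimated delays are path lengths under these weights. The best two paths can therefore be found by dynamic programming.

After $n$ epochs, the estimation error for $a$ is a fixed linear combination of the noise terms. Its squared coefficients sum to $\|\nu_a\|_2^2/n\le3\ell/n$. Hence its magnitude exceeds $\rho_n$ with probability at most
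$$2\exp\big(-n\rho_n^2/(6\ell R^2)\big)=\frac1{KT^2}.$$
By a union bound, all errors in all completed epochs are within their radii with probability at least $1-1/T$. The complementary event contributes at most $\Delta_{\max}$ to the expected regret.

On the good event, a path that leads by more than $2\rho_n$ must be $a_*$. Moreover, $a_*$ has such a lead as soon as $4\rho_n<\Delta_{\min}$. The number of epochs is thus at most $96\,\ell R^2\ln(2KT^2)/\Delta_{\min}^2+1$.

Finally, $4x-\operatorname{load}(\mathcal Q)$ is a nonnegative integral flow, so it is a sum of paths, each with nonnegative gap. One epoch therefore has regret at most $4\Delta(x)$. ∎
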